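# The approximation threshold of minimax regret newsboy models with many budget constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-item newsboy problem with divisible items, interval demand scenarios and any number of budget constraints. Regret is measured against the best order that satisfies the same constraints. The best earlier polynomial-time guarantee that we know of is twice the minimax regret. For every set of admissible critical fractiles we characterize the threshold ratio: every larger ratio can be attained in polynomial time, and no smaller one can unless NP = RP. When the items share a fractile $\rho$, the threshold is $1/(1-\rho+\rho^2)$ for $\rho\le 1/2$, then $1/(1-\rho^2)$ up to $\rho=(\sqrt5-1)/2$, and $2\rho/(1-\rho+\rho^2)$ beyond. The same formula, evaluated at the largest fractile, holds for unequal fractiles if none exceeds $(\sqrt5-1)/2$. In these cases the threshold is attained by solving one linear program and scaling down its solution. In particular, with equal underage and overage costs the threshold is $4/3$.

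*Keywords:* Inventory; Newsboy problem; Minimax regret; Robust optimization; Approximation algorithms

## 1. Introduction

This paper asks how close a polynomial-time algorithm can come to the minimax regret order when many items compete for many resources and each demand is known only to lie in an interval. We first explain the model and its place in the literature.

Minimax regret suits a manager who has no reliable demand distribution and who will be judged after the season against what could have been achieved (see [1]). Vairaktarakis [2] applied this criterion to the multi-item newsboy with one budget, and solved the interval case as a continuous knapsack problem. The benchmark in [2] orders exactly the realized demand, whether or not the budget allows it. The objective therefore separates by item, but it includes profit that no feasible order could have earned. We require the benchmark to obey the manager's constraints, and we allow any number of these, such as cash, shelf space and supplier capacities. The change of benchmark matters. As shown in Section 2, the knapsack solution can have arbitrarily many times the minimax regret, even with one budget.

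Regret for a single item under partial distributional information is studied in [3], and regret for booking limits on a resource network in [4]. A capacitated multi-market newsboy is treated by integer programming in [5], and affine decision rules for regret problems are developed in [6]. For worst-case ratios, the closest results concern minimax regret linear programs with interval objective coefficients, of which our model is a special case. For such programs, evaluating the regret is strongly NP-hard [7], and the midpoint scenario gives a solution within a factor 2 of optimal [8,9]. Kasperski and Zieliński [10] recently showed that ratios below about 1.0287 are hard to attain under the Unique Games Conjecture. Their instances are general linear programs and give no bound for newsboy models.

We determine the best ratio for the newsboy model, assuming NP ≠ RP. It depends on the critical fractiles of the items, and it is below 2 exactly when these are bounded away from 1. In the main cases an optimal rule is simple. For example, suppose that each item has equal underage and overage costs. Compute the best plan for the highest demands, and order the lowest demands plus one third of the amount by which that plan exceeds them. This order has at most $4/3$ times the minimax regret, and no polynomial-time method has a better constant guarantee unless NP = RP.

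The algorithms apply to any number of budgets. The lower bounds use a number of budgets that grows with the instance. Apart from standard facts on linear programming and entropy, we rely on one outside result, the hardness of stable satisfiability proved by Paradise [11].

## 2. Problem formulation and basic results

We use the following notation for items $i=1,\dots,n$. All data are rational.

- $c_i,\ r_i,\ s_i,\ l_i$: unit cost, revenue, salvage value and lost sales penalty, with $s_i<c_i<r_i+l_i$,
- $[\underline D_i,\overline D_i]$: the demand interval,
- $k_i=r_i-s_i+l_i$: the sum of the underage and overage costs,
- $\rho_i=(r_i-c_i+l_i)/k_i\in(0,1)$: the critical fractile, with $\bar\rho_i=1-\rho_i$,
- $A,\ W$: a nonnegative matrix of resource requirements and a vector of budgets.

The profit function of [2] can be written as

$$\pi_i(Q_i,d_i)=k_i\min\{Q_i,d_i\}-k_i\bar\rho_iQ_i-l_id_i. \tag{1}$$

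As in [2], orders must lie in the demand intervals. Thus the feasible set is $\mathcal Q=\{Q: AQ\le W,\ \underline D\le Q\le\overline D\}$, which we assume to be nonempty. Our problem is

$$\text{(MR)}\qquad \min_{Q\in\mathcal Q}\ \max_{\underline D\le d\le\overline D}\ \max_{Q'\in\mathcal Q}\ \sum_{i=1}^n\big(\pi_i(Q_i',d_i)-\pi_i(Q_i,d_i)\big).$$

Put $x=Q-\underline D$ and $P=\mathcal Q-\underline D$. The polytope $P$ is *down-closed*: if $0\le x'\le x\in P$, then $x'\in P$. Let $R(x)$ be the maximum regret of $x$, and let $R^*=\min_{x\in P}R(x)$. An algorithm has *ratio* $C$ if it always returns $x\in P$ with $R(x)\le CR^*$. For a nonempty set $\Theta$ of rationals in $(0,1)$, MR($\Theta$) denotes the instances in which every $\rho_i$ belongs to $\Theta$.

Define

$$g_i(x_i,y_i)=\bar\rho_ix_i+(\rho_iy_i-x_i)^+=\max\{\bar\rho_ix_i,\ \rho_i(y_i-x_i)\},\qquad G(x,y)=\sum_ik_i\,g_i(x_i,y_i).$$

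The function $G$ is convex, and it is nondecreasing in $y$. Averaging the two branches of $g_i$ with weights $\rho_i$ and $\bar\rho_i$ gives

$$g_i(x_i,y_i)\ge\rho_i\bar\rho_iy_i. \tag{2}$$

**Lemma 1.** *For every $x\in P$,*

$$R(x)=\max_{y\in P}\sum_ik_i\max\{\rho_i(y_i-x_i),\ \bar\rho_i(x_i-y_i)\}=\max_{y\in P}G(x,y). \tag{3}$$

The lemmas are proved in Appendix A. Only the endpoints of the intervals occur as worst-case demands. Our results therefore also cover discrete and mixed demand scenarios, provided that orders may take any value between the lowest and highest demands.

The middle expression in (3) is the regret of a linear program with profit coefficients in $[-k_i\bar\rho_i,\ k_i\rho_i]$. This is why the factor 2 of [9] applies.

To compare MR with the model of [2], take $n\ge1/\rho$ identical items with $k_i=1$, fractile $\rho$, demand in $[0,1]$ and budget $\sum_ix_i\le1$. The deviation robust solution of [2] spends the whole budget, so its regret in (3) is at least $1-\rho$. Ordering nothing has regret $\rho$. The quotient is unbounded as $\rho\to0$.

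We now define the quantity that governs the approximability of MR. When an argument of $G$ is a random vector, we let $G$ denote the expected value. A *$\Theta$-template* consists of finitely many items $(k_j,\rho_j)$ with $\rho_j\in\Theta$, and a pair $(X,Y)$ of nonnegative random vectors indexed by these items. The pair has finite support, rational values and rational probabilities, and $EY\ne0$. Let $K$ be the set of nonnegative vectors that lie below some point of the segment from $EX$ to $EY$. Set

$$Z_0=\min_{x\in K}G(x,Y),\qquad Z_1=\max\{G(X,Y),\ G(X,EY),\ G(X,EX)\}.$$

Intuitively, $Y$ is a hindsight plan of which an algorithm sees only the average. Then $Z_0$ is the least regret of an order that is independent of $Y$, while $Z_1$ is the regret of an order $X$ that may be correlated with it. By (2), $Z_1>0$. Let

$$\Gamma(\Theta)=\sup Z_0/Z_1,$$

where the supremum is over all $\Theta$-templates.

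**Theorem 1.** *Fix $\Theta$ and $\varepsilon>0$, and let the number of budgets be part of the input.*

*(a) MR($\Theta$) has a polynomial-time algorithm with ratio $\Gamma(\Theta)+\varepsilon$.*

*(b) Unless NP = RP, MR($\Theta$) has no polynomial-time algorithm with ratio $\Gamma(\Theta)-\varepsilon$.*

Describing a threshold by its worst gap instances, and matching it from both sides, follows the approach of Raghavendra [12] for constraint satisfaction. Here the gap instances are of a different kind, and the Unique Games Conjecture is not used.

To evaluate $\Gamma$, let $\rho_0=(\sqrt5-1)/2\approx0.618$ and

$$f(\rho)=\begin{cases}1/(1-\rho+\rho^2)&\text{if }0<\rho\le1/2,\\ 1/(1-\rho^2)&\text{if }1/2\le\rho\le\rho_0,\\ 2\rho/(1-\rho+\rho^2)&\text{if }\rho_0\le\rho\le1.\end{cases}$$

This function is continuous and increases from 1 to 2, with $f(1/2)=4/3$.

**Theorem 2.** *Let $\rho^*=\sup\Theta$.*

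*(a) If $\Theta$ has one element, or if $\rho^*\le\rho_0$, then $\Gamma(\Theta)=f(\rho^*)$.*

*(b) If $\rho^*>\rho_0$, then $f(\rho^*)\le\Gamma(\Theta)\le2-(1-\rho^*)^2$.*

*The ratio $f(\rho^*)$ in (a), and the ratio $2-(1-\rho^*)^2$ in (b), are attained by solving one linear program over $P$ and scaling its solution item by item.*

Section 3 establishes Theorem 2. Sections 4 and 5 establish parts (a) and (b) of Theorem 1, and Section 6 summarizes the results.

## 3. Order rules based on one linear program

### 3.1. Algorithm SHRINK

The algorithm uses weights $w_i\ge0$ and factors $\tau_i\in[0,1]$, which are specified below.

1. Find a maximizer $y^\circ$ of $\sum_ik_i\rho_iw_iy_i$ over $P$.
2. Return $x$ with $x_i=\tau_i\rho_iy_i^\circ$.

The output is feasible because $P$ is down-closed. As in the analysis of the midpoint scenario [8,9], we bound $R^*$ by an average over two hindsight plans. We also use the fact that the optimal order must itself respect the budgets. This enters through a multiplier $\kappa$.

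**Lemma 2.** *Let $C>0$, $\kappa\ge0$, $\nu_i=\kappa w_i$ and $m_i=\min\{1/2,\ \bar\rho_i+\rho_i\nu_i\}$. Suppose that every item satisfies*

$$1-w_i\le Cm_i,\qquad \bar\rho_i\tau_i+w_i\le C(m_i-\nu_i),\qquad 1-\rho_i\tau_i\le C\bar\rho_i(1-\nu_i). \tag{4}$$

*Then SHRINK has ratio $C$, and every template on these items has $Z_0\le CZ_1$.*

Table 1 gives the parameters. In it, $\tau(\rho)=\rho/(1-\rho\bar\rho)$, which is at most 1.

**Table 1.** Parameters of SHRINK

| Rule | Items | $w_i$ | $\nu_i$ | $\tau_i$ |
|---|---|---|---|---|
| I | $\rho_i\le1/2$ | $1-f(\rho_i)/2$ | $0$ | $\tau(\rho_i)$ |
| I | $1/2<\rho_i\le\rho_0$ | $\rho_i/(1+\rho_i)$ | $0$ | $1/(1+\rho_i)$ |
| II | all $\rho_i=\rho>\rho_0$ | $\bar\rho^2/(1-\rho\bar\rho)$ | $1-1/(2\rho)$ | $\tau(\rho)$ |
| III | all $\rho_i\le1-\delta$, where $0<\delta\le2/5$ | $2\delta^2\nu_i$ | $\max\{1/4,\ 1-1/(2\rho_i)\}$ | $\tau(\rho_i)$ |

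**Lemma 3.** *Conditions (4) hold with $C=f(\max_i\rho_i)$ under Rules I and II, and with $C=2-\delta^2$ under Rule III.*

Lemmas 2 and 3 give all the upper bounds in Theorem 2. For part (b) we take $\delta=1-\rho^*$. If $\rho^*=1$, we choose a small $\delta>0$ separately for each instance or template.

**Example.** Take two items with $k_i=1$, $\rho_i=1/2$, demand in $[0,1]$ and budget $x_1+x_2\le1$. By (3), $R(x)\ge\frac12(x_1+x_2)+\frac12-\min\{x_1,x_2\}\ge\frac12$, with equality at $x=0$. Hence $R^*=1/2$. The midpoint method may return $(1,0)$, which has regret 1. From $y^\circ=(1,0)$, SHRINK returns $(1/3,0)$, which has regret $2/3$.

### 3.2. Matching templates

One item and three outcomes suffice to approach the curve $f$.

**Lemma 4.** *For every rational $\rho\in(0,1)$, $\Gamma(\{\rho\})\ge f(\rho)$.*

Since $f$ is continuous, $\Gamma(\Theta)\ge f(\rho^*)$ for every $\Theta$. This completes Theorem 2.

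## 4. Arbitrary sets of fractiles

If $\sup\Theta=1$, then $\Gamma(\Theta)=2$ and SHRINK attains this ratio. We may therefore fix a rational $\delta>0$ such that all fractiles are at most $1-\delta$. Fix also a rational $C\le2$ with $\Gamma(\Theta)\le C\le\Gamma(\Theta)+\varepsilon/2$, and a positive rational $\eta\le\varepsilon\delta/8$.

The value $R(0)=\max_{y\in P}\sum_ik_i\rho_iy_i$ is found by linear programming. If it is zero, then $x=0$ is optimal. Otherwise we scale the $k_i$ so that $R(0)=1$. Then $R^*\ge\delta$ by (2).

Let $u_i=\max_{y\in P}y_i$ and $N=\lceil n/\eta\rceil$. A *law* specifies, for each $i$, a joint distribution of $(X_i,Y_i)$ with

$$X_i\in\rho_iu_i\cdot\{0,\tfrac1N,\dots,1\},\qquad Y_i\in u_i\cdot\{0,\tfrac1N,\dots,1\},$$

subject to $EX\in P$ and $EY\in P$. The laws form a polytope of polynomial size. For fixed $x$ and $v$, the values $G(x,Y)$, $G(X,v)$ and $G(X,Y)$ are linear in the law.

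### 4.1. Algorithm PROBE

1. Set $\mathcal V=\emptyset$.
2. For each law let $\Delta$ be the largest of $G(X,Y)$ and the values $G(X,v)$, $v\in\mathcal V$. Compute a saddle point of
$$\min_{x\in P}\ \max_{\text{laws}}\ \big(G(x,Y)-C\Delta\big). \tag{5}$$
3. If the value of (5) is at most $\eta$, return $x$. Otherwise add the means $EX$ and $EY$ of the maximizing law to $\mathcal V$, and go to step 2.

The main point is that the loop stops. A long run of failures could be averaged into a template whose gap exceeds $\Gamma(\Theta)$.

**Lemma 5.** *PROBE stops within $2^{\lceil128/(\delta\eta^2)\rceil}$ rounds. For fixed $\Theta$ and $\varepsilon$, it runs in polynomial time and has ratio $\Gamma(\Theta)+\varepsilon$.*

This gives Theorem 1(a). Unlike SHRINK, PROBE is not intended for practical use.

## 5. Hardness result

We convert any template into a family of hard instances. In these instances, an order can be correlated with a certain hindsight plan only if it carries information about the satisfying assignment of a formula.

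### 5.1. Stable formulas

The following statement was posed as Hypothesis 1 by Friggstad, Khodamoradi and Salavatipour [13] and proved by Paradise [11]. The randomization comes from the isolation of a unique solution [14].

**Theorem 3** ([11]). *There are constants $q$ and $\gamma>0$ with the following property. Every language in NP has a randomized polynomial-time reduction to CNF formulas with at most $q$ variables per clause and at most $q$ occurrences per variable, such that:*

*(i) A no-instance always yields a* far *formula: every assignment violates at least a fraction $\gamma$ of the clauses.*

*(ii) A yes-instance yields, with at least inverse polynomial probability, a* stable *formula: it has a unique satisfying assignment $\sigma$, and an assignment that differs from $\sigma$ on a fraction $\beta$ of the variables violates at least a fraction $\gamma\beta$ of the clauses.*

Thus a polynomial-time test that accepts all stable formulas and rejects all far formulas implies NP = RP.

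### 5.2. Blocks and samples

Fix a formula with variable set $V$ and a list $\mathcal F$ of nonempty clauses. Let $\mu$ be the distribution of a uniformly chosen variable of a uniformly chosen clause. We use constants $L$ and $M\ge t^*:=2^{L-1}$, to be chosen later.

A random *block* $B=(v_1,\dots,v_t)$ is obtained by choosing $t$ uniformly from $\{1,2,4,\dots,t^*\}$ and drawing $t$ variables independently from $\mu$. Only blocks of positive probability are considered. A *label* of $B$ is a string $a\in\{0,1\}^t$. For a stable formula we write $\sigma_B=(\sigma(v_1),\dots,\sigma(v_t))$.

A *sample* is a tuple $S=(\chi_1,\dots,\chi_M)\in\mathcal F^M$. An *answer* to $S$ is a tuple $\alpha=(\alpha_1,\dots,\alpha_M)$ in which $\alpha_i$ is an assignment to the variables of $\chi_i$ that satisfies $\chi_i$. The $\alpha_i$ need not agree with one another.

We draw a labelled block $(B,a)$ from $(S,\alpha)$ as follows. Choose $t$ as above, and choose a uniformly random sequence $i_1,\dots,i_t$ of distinct indices. For each $r\le t$, let $v_r$ be a uniformly chosen variable of $\chi_{i_r}$, and let $a_r=\alpha_{i_r}(v_r)$. The distribution of $B$ depends only on $S$. When $S$ is uniform, $B$ is a random block.

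For a family $h$ of functions $h_B$ on labels, define

$$\operatorname{Val}(h)=E_S\max_\alpha E_{(B,a)\sim(S,\alpha)}\,h_B(a),$$

with $S$ uniform. This number can be computed exactly in polynomial time, because $L$ and $M$ are constants.

The next lemma is a version of the sampling theorem for dense constraint satisfaction [15]. We include a proof by the entropy conditioning method (see [16]). Let $\mathcal Z$ be the set of pairs consisting of a clause and an assignment to its variables that satisfies it. A *strategy* is a distribution on $\mathcal Z$ under which the clause is uniform.

**Lemma 6.** *Given $q$, $t^*$ and $\varepsilon>0$, there is $M$ such that, for every formula and every $\Phi:\mathcal Z^{t^*}\to[0,1]$,*

$$E_S\max_\alpha\ \operatorname*{avg}_{i_1,\dots,i_{t^*}\text{ distinct}}\Phi\big((\chi_{i_1},\alpha_{i_1}),\dots,(\chi_{i_{t^*}},\alpha_{i_{t^*}})\big)\le\sup_{\text{strategies }\lambda}E_{\lambda^{\otimes t^*}}\Phi+\varepsilon.$$

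**Lemma 7.** *For every $\varepsilon>0$ there are $L$ and $M$, depending only on $\varepsilon,q,\gamma$, with the following property. Let $h_B\ge0$ and $\sum_ah_B(a)^2\le1$ for every block $B$. Suppose that the formula is far, or that it is stable and $h_B(\sigma_B)=0$ for all $B$. Then $\operatorname{Val}(h)\le\varepsilon$.*

This lemma is the reason for using many block lengths. On short blocks a strategy almost always produces the label $\sigma_B$. On long blocks its labels are too dispersed to collect much of $h$. The length at which the change occurs depends on the strategy, but only a few of the $L$ lengths are close to it.

### 5.3. The newsboy instance

Fix a $\Theta$-template $(X,Y)$ on a finite probability space $\Omega$ with no null outcomes. In this subsection and its proofs, $G$, $K$, $Z_0$ and $Z_1$ refer to the template. Let $\bar d$ be the largest value taken by a coordinate of $X$ or $Y$. Scale the $k_j$ so that

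$$|\Omega|\,\bar d\sum_jk_j=\tfrac12. \tag{6}$$

This does not change $Z_0/Z_1$. Fix $\varepsilon>0$, and take $L$ and $M$ from Lemma 7.

**Items.** For a block $B$, let $\omega=(\omega_a)$ consist of one independent draw from $\Omega$ for each label $a$ of $B$. This is a form of the long code [17]. Create an item for each triple $(B,\omega,j)$, with fractile $\rho_j$, coefficient $k=\Pr(B)\Pr(\omega)k_j$, and demand interval $[0,\bar d]$. Such an item is realized by revenue $k$, cost $k\bar\rho_j$, and zero salvage value and penalty. An order is now a vector-valued function $x(B,\omega)$, and by Lemma 1,

$$R(x)=\max_{y\in P}E_BE_\omega\,G\big(x(B,\omega),y(B,\omega)\big).$$

**Budgets.** The first group of budgets is

$$E_BE_\omega\,y(B,\omega)\in K. \tag{7}$$

Since $K$ is a fixed down-closed rational polytope, (7) consists of finitely many inequalities with nonnegative coefficients.

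For the second group, let $T$ be a set of items and let $z$ be a vector-valued function of $\omega$. Put

$$\ell_{B,T}(z)=E_\omega\sum_{j:\,(B,\omega,j)\in T}k_j\rho_jz_j(\omega).$$

Write $y_B$ for the function $y(B,\cdot)$. For $U\in\{X,Y\}$, write $U^a$ for the function $\omega\mapsto U(\omega_a)$. For every sample $S$ and every $T$ we impose

$$E_{B\sim S}\,\ell_{B,T}(y_B)\le\max_{U\in\{X,Y\}}\ \max_\alpha\ E_{(B,a)\sim(S,\alpha)}\,\ell_{B,T}(U^a). \tag{8}$$

The left side is linear in $y$ with nonnegative coefficients, and the right side is a nonnegative number. A given $S$ can produce only a bounded number of blocks, so it contributes only a bounded number of distinct inequalities. Hence we obtain an instance of MR($\Theta$), with all budgets listed explicitly, in polynomial time.

**Lemma 8.** *If the formula is stable, then the orders $x^*(B,\omega)=X(\omega_{\sigma_B})$ and $y^*(B,\omega)=Y(\omega_{\sigma_B})$ are feasible, and $R(x^*)\le Z_1+\varepsilon$.*

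**Lemma 9.** *From any feasible order $x$ one can compute in polynomial time a number $v(x)$ such that $v(x)\le\varepsilon$ if the formula is far, and $v(x)\ge Z_0-R(x)$ if it is stable.*

Theorem 1(b) now follows. Suppose that a polynomial-time algorithm has ratio $C<\Gamma(\Theta)$. Choose a template with $Z_0>CZ_1$, scale it as in (6), and choose a rational $\varepsilon>0$ with $Z_0-C(Z_1+\varepsilon)>\varepsilon$. Given a formula, build the instance and let $x$ be the algorithm's output. If the formula is far, then $v(x)\le\varepsilon$. If it is stable, then $R(x)\le C(Z_1+\varepsilon)$, and so $v(x)>\varepsilon$. By Theorem 3, NP = RP.

## 6. Conclusion

We have characterized the polynomial-time approximability of the minimax regret newsboy with divisible items, interval demand and arbitrarily many budgets. Table 2 collects the results, with $\rho^*=\sup\Theta$. That the thresholds cannot be beaten rests on the assumption NP ≠ RP.

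**Table 2.** Approximation thresholds for MR($\Theta$)

| Critical fractiles | Threshold | Algorithm |
|---|---|---|
| $\rho^*\le1/2$ | $1/(1-\rho^*+\rho^{*2})$ | SHRINK |
| $1/2\le\rho^*\le\rho_0$ | $1/(1-\rho^{*2})$ | SHRINK |
| One fractile, $\rho^*>\rho_0$ | $2\rho^*/(1-\rho^*+\rho^{*2})$ | SHRINK |
| Several fractiles, $\rho_0<\rho^*<1$ | $\Gamma(\Theta)\in[f(\rho^*),\ 2-(1-\rho^*)^2]$ | PROBE, within any $\varepsilon$ |
| $\rho^*=1$ | $2$ | SHRINK |

In the fourth row the threshold is characterized, but we have no closed form for it. Indivisible items, and orders below the lowest demand, are not covered by our analysis and are natural subjects for further work.

## Appendix A

**Proof of Lemma 1.** Let $y=Q'-\underline D$. By (1),

$$\pi_i(Q_i',d_i)-\pi_i(Q_i,d_i)=k_i\big(\min\{Q'_i,d_i\}-\min\{Q_i,d_i\}-\bar\rho_i(y_i-x_i)\big).$$

If $y_i\ge x_i$, this is largest at $d_i=\overline D_i$, where it equals $k_i\rho_i(y_i-x_i)$. If $y_i\le x_i$, it is largest at $d_i=\underline D_i$, where it equals $k_i\bar\rho_i(x_i-y_i)$. This proves the first equality in (3).

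Each of these terms is at most $k_ig_i(x_i,y_i)$. Conversely, given $y\in P$, replace $y_i$ by zero whenever $g_i(x_i,y_i)=\bar\rho_ix_i$. The new vector lies in $P$, and at this vector the middle sum in (3) equals $G(x,y)$. □

**Proof of Lemma 2.** Fix an item and omit its index. We claim that for all $p,z,\xi\ge0$,

$$\bar\rho\tau z+(p-\tau z)^++w(z-p)\le C\Big[\bar\rho\xi+\tfrac12(p-\xi)^++\tfrac12(z-\xi)^++\nu(\rho\xi-z)\Big]. \tag{A.1}$$

The second condition in (4) forces $\nu\le1/2$, so $b:=\bar\rho+\rho\nu\le1$. As a function of $\xi$, the bracket has successive slopes $b-1$, $b-\frac12$ and $b$, with breakpoints at $p$ and $z$. Its minimum is therefore

$$b\min\{p,z\}+m|p-z|-\nu z.$$

This expression is linear on each of the cones $p\ge z\ge0$ and $z\ge p\ge0$. The left side of (A.1) is convex and positively homogeneous in $(p,z)$. It therefore suffices to compare the left side with $C$ times the minimum at $(p,z)=(1,0)$, $(0,1)$ and $(1,1)$. These comparisons are the three conditions (4), which proves the claim.

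Let $X,Y\ge0$ be random vectors with $EX,EY\in P$. Apply (A.1) with $p=\rho_iY_i$, $z=\rho_iy_i^\circ$ and $\xi=X_i$. Multiply by $k_i$, take expectations and sum over $i$. By the choice of $y^\circ$, the terms in $w_i$ on the left have a nonnegative sum, and the terms in $\nu_i=\kappa w_i$ on the right have a nonpositive sum. Hence the output $x$ satisfies

$$G(x,Y)\le\tfrac C2\big(G(X,Y)+G(X,y^\circ)\big). \tag{A.2}$$

Taking $X$ to be an optimal order and $Y$ any point of $P$ gives $R(x)\le CR^*$.

For a template, apply the same argument with $K$ in place of $P$. The objective in step 1 has nonnegative coefficients, so we may take $y^\circ\in\{EX,EY\}$. Then (A.2) gives $Z_0\le CZ_1$. □

**Proof of Lemma 3.** In each rule, $\nu_i/w_i$ is the same for all items, as Lemma 2 requires. We omit the item index. For $\tau=\tau(\rho)$ we have

$$\bar\rho\tau=\frac1{1-\rho\bar\rho}-1\le\frac13,\qquad 1-\rho\tau=\frac{\bar\rho}{1-\rho\bar\rho}\le\frac43\bar\rho. \tag{A.3}$$

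*Rule I.* First take $C=f(\rho)$. If $\rho\le1/2$, then $m=1/2$, and (A.3) shows that the three conditions are equalities, with values $C/2$, $C/2$ and $C\bar\rho$. If $1/2<\rho\le\rho_0$, then $m=\bar\rho$, and both sides of each condition equal $1/(1+\rho)$. The conditions remain true when $C$ increases.

*Rule II.* Here $m=1/2$ and $C=2\rho/(1-\rho\bar\rho)$. Both sides of the first condition equal $\rho/(1-\rho\bar\rho)$. Both sides of the other two equal $\bar\rho/(1-\rho\bar\rho)$.

*Rule III.* Again $m=1/2$. The first condition holds because $w\ge\delta^2/2$.

If $\rho\le2/3$, then $\nu=1/4$. By (A.3), the other two conditions follow from

$$\tfrac13+\tfrac12\delta^2\le\tfrac14(2-\delta^2),\qquad \tfrac43\le\tfrac34(2-\delta^2).$$

Each of these is equivalent to $\delta^2\le2/9$, which holds.

If $\rho>2/3$, then $\nu=1-1/(2\rho)$. The second condition, multiplied by $\rho$, and the third condition rearrange to

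$$\delta^2\Big(1-\frac32\bar\rho\Big)\le\frac{\bar\rho^2}{1-\rho\bar\rho},\qquad \delta^2\le\frac{2\bar\rho^2}{1-\rho\bar\rho}.$$

Both hold because $\delta\le\bar\rho$. □

**Proof of Lemma 4.** Take one item with $k=1$. Let $\eta\in(0,\rho)$ and $\beta\in[0,1]$ be rational, with $b:=\rho\bar\rho+2\beta\rho^2\le1$. Define

$$(X,Y)=\begin{cases}(\rho,\ 1)&\text{with probability }\bar\rho,\\ (\beta\rho^2/\eta,\ \rho/\eta)&\text{with probability }\eta,\\ (\beta\rho,\ 0)&\text{with probability }\rho-\eta.\end{cases}$$

Then $EY=1$ and $EX\le b\le1$, so $K=[0,1]$. For $x\in K$,

$$G(x,Y)\ge\bar\rho x+\bar\rho(\rho-x)+\rho^2-\eta x\ge\rho-\eta.$$

On the other hand,

$$G(X,Y)=\bar\rho\,EX+(1-\beta)\rho^2,\qquad G(X,EX)\le G(X,1)\le\bar\rho\,EX+(1-\beta)\rho^2+\eta.$$

Letting $\eta\to0$, we obtain

$$\Gamma(\{\rho\})\ge\frac{\rho}{\bar\rho b+(1-\beta)\rho^2}.$$

We now choose $\beta$.

- For $\rho\le1/2$, take $\beta=0$. The denominator is $\rho(1-\rho\bar\rho)$.
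- For $1/2<\rho\le\rho_0$, take $\beta=1$. Then $b=\rho+\rho^2\le1$, and the denominator is $\rho(1-\rho^2)$.
- For $\rho>\rho_0$, take $\beta=(1-\rho\bar\rho)/(2\rho^2)<1$. Then $b=1$, and the denominator is $(1-\rho\bar\rho)/2$.

In each case the bound equals $f(\rho)$. □

**Proof of Lemma 5.** *One round.* The objective in (5) is convex in $x$ and concave in the law. For each $i$ and each grid value $y_i$, replace $g_i(x_i,y_i)$ by a variable that is at least each of its two linear pieces. Replace $\Delta$ by a variable that is at least each of its linear pieces. Give all these variables sufficiently large upper bounds. The result is a bilinear zero-sum game on two explicit polytopes, and its saddle points project to saddle points of (5). A rational saddle point can therefore be found by linear programming.

*The ratio.* There is an optimal order $x^*$ with $x_i^*\le\rho_iu_i$, since $g_i(\cdot,y_i)$ increases beyond $\rho_iu_i$ for every $y\in P$. Also $k_i\rho_iu_i\le R(0)=1$. Hence rounding $x^*$ down to the grid for $X$, or any $y\in P$ down to the grid for $Y$, changes $G$ by at most $n/N\le\eta$.

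The two rounded vectors form a deterministic law. This law has $\Delta\le R^*+\eta$, because $\mathcal V\subseteq P$. If PROBE returns $x$, then for every $y\in P$,

$$G(x,y)\le2\eta+C(R^*+\eta)\le CR^*+4\eta\le(\Gamma(\Theta)+\varepsilon)R^*,$$

where the last step uses $R^*\ge\delta$.

*Termination.* Let $T=\lceil128/(\delta\eta^2)\rceil$, and suppose that rounds $t=1,\dots,2^T$ all fail. Let $(X^t,Y^t)$ be the law found in round $t$, and let $\Delta_t$ be its value of $\Delta$ in that round. By the saddle point property,

$$G(x,Y^t)>C\Delta_t+\eta\qquad\text{for all }x\in P. \tag{A.4}$$

Taking $x=0$ and using $C\ge1$ gives $\Delta_t\le1$. Consequently $\sum_ik_iEX_i^t\le1/\delta$.

Consider the Hilbert space $\mathbb R\oplus L^2(\{1,\dots,n\}\times[0,\infty))$, with measure $k_i\,dz$ on the $i$th half-line. For $v\in P$ define

$$\phi(v)=\Big(\sum_ik_i\rho_iv_i,\ \ (i,z)\mapsto\mathbf 1[z<\rho_iv_i]\Big),\qquad \psi_t=\Big(1,\ \ (i,z)\mapsto-\Pr[X_i^t>z]\Big).$$

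Then $\|\phi(v)\|^2\le2$ and $\|\psi_t\|^2\le1+1/\delta\le2/\delta$. Moreover,

$$G(X^t,v)=\sum_ik_i\bar\rho_iEX_i^t+\langle\phi(v),\psi_t\rangle. \tag{A.5}$$

Put $\Phi_t=(\phi(EX^t),\phi(EY^t))$, so that $\|\Phi_t\|^2\le4$. Write $\Phi_I$ for the average of $\Phi_t$ over $t\in I$. For a uniformly random $t$, the averages over the successively smaller dyadic intervals containing $t$ form a martingale with $T$ steps. Its increments are orthogonal, so their mean squared norms sum to at most 4. At an interval with halves $I$ and $J$, the increment has norm $\|\Phi_I-\Phi_J\|/2$. Hence some dyadic interval, with earlier half $I$ and later half $J$, satisfies $\|\Phi_I-\Phi_J\|\le4/\sqrt T$.

Let $(X,Y)$ be the average of the laws with $t\in J$, with different items taken to be independent. Let $\bar\Delta$ be the average of the corresponding $\Delta_t$. For $t\in J$,

$$G(X^t,EY)\le\operatorname*{avg}_{t'\in J}G(X^t,EY^{t'})\le\operatorname*{avg}_{t'\in I}G(X^t,EY^{t'})+\frac4{\sqrt T}\sqrt{\frac2\delta}\le\Delta_t+\frac\eta2.$$

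The first step is convexity, and the second follows from (A.5). The third holds because the points $EY^{t'}$ with $t'\in I$ already belong to $\mathcal V$ in round $t$. The same bound holds for $G(X^t,EX)$, and $G(X^t,Y^t)\le\Delta_t$. Averaging over $t\in J$ gives $Z_1\le\bar\Delta+\eta/2$.

Since $K\subseteq P$ and $C\le2$, averaging (A.4) gives $Z_0>C\bar\Delta+\eta\ge CZ_1$. In particular $Z_0>0$, so $EY\ne0$. Thus $(X,Y)$ is a $\Theta$-template with $Z_0/Z_1>C\ge\Gamma(\Theta)$, which is a contradiction.

The number of rounds is bounded by a constant, so the total time is polynomial. □

**Proof of Lemma 6.** Write $t=t^*$. Given $S$, choose $\alpha$ uniformly among the maximizers, and put $\zeta_i=(\chi_i,\alpha_i)$. The sequence $\zeta_1,\dots,\zeta_M$ is exchangeable. Hence the left side of the claimed inequality equals $E\,\Phi(\zeta_{p+1},\dots,\zeta_{p+t})$ for every $p\le M-t$.

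Let $H_p=H(\zeta_{p+1}\mid\zeta_1,\dots,\zeta_p)$, where entropies use natural logarithms. By exchangeability, $H_p$ is nonincreasing in $p$. Also $H_0\le\ln|\mathcal F|+q$.

The clauses are independent and uniform. Given $\chi_1,\dots,\chi_p$, the tuple $(\alpha_1,\dots,\alpha_p)$ takes at most $2^{qp}$ values. Subadditivity and exchangeability therefore give

$$(M-p)\,H(\chi_{p+1}\mid\zeta_1,\dots,\zeta_p)\ge H(\chi_{p+1},\dots,\chi_M\mid\zeta_1,\dots,\zeta_p)\ge(M-p)\ln|\mathcal F|-qp.$$

Fix a positive integer $J$ and take $M=tJ+qtJ^2$. Then for all $p\le tJ$,

$$H_p\ge H(\chi_{p+1}\mid\zeta_1,\dots,\zeta_p)\ge\ln|\mathcal F|-1/J. \tag{A.6}$$

It follows that $H_0-H_{tJ}\le q+1$. Thus some $p\in\{0,t,\dots,t(J-1)\}$ satisfies $H_p-H_{p+t}\le(q+1)/J$.

Condition on $\zeta_1,\dots,\zeta_p$. Let $\Pi$ be the conditional distribution of $(\zeta_{p+1},\dots,\zeta_{p+t})$, and let $\lambda'$ be the common marginal of its coordinates. The expected relative entropy of $\Pi$ with respect to $\lambda'^{\otimes t}$ is

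$$\sum_{r=0}^{t-1}(H_p-H_{p+r})\le t(q+1)/J.$$

By (A.6), the expected relative entropy of the clause marginal of $\lambda'$ with respect to the uniform distribution is at most $1/J$.

Form a strategy $\lambda$ from $\lambda'$ by making the clause uniform and keeping the conditional distribution of the assignment, chosen arbitrarily where it is undefined. By Pinsker's and Jensen's inequalities, the expected total variation distance between $\Pi$ and $\lambda^{\otimes t}$ is at most

$$\sqrt{t(q+1)/(2J)}+t/\sqrt{2J}.$$

This is at most $\varepsilon$ for large $J$. Since $0\le\Phi\le1$, the lemma follows. □

**Proof of Lemma 7.** Put $\Lambda=1+q^3/\gamma$ and $L=\lceil12\Lambda/\varepsilon\rceil$. Take $M$ from Lemma 6 with error $\varepsilon/2$. Define $\Phi$ as the expectation of $h_B(a)$ when a length $t$ is chosen as in Section 5.2, and one uniformly chosen variable, with its value, is taken from each of the first $t$ arguments. The left side in Lemma 6 is then $\operatorname{Val}(h)$. It remains to show that $E_{\lambda^{\otimes t^*}}\Phi\le\varepsilon/2$ for every strategy $\lambda$.

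Draw a clause and an assignment from $\lambda$. Let $v$ be a uniformly chosen variable of the clause, and let $b$ be its assigned value. Then $v$ has distribution $\mu$. Let $p_v$ be the conditional distribution of $b$ given $v$. Let $\hat\sigma(v)$ be a most likely value under $p_v$, chosen arbitrarily if $\mu(v)=0$, and put $\theta=\Pr[b\ne\hat\sigma(v)]$.

If $\hat\sigma$ violates the drawn clause, then it differs from the drawn assignment on at least one of at most $q$ variables. Hence $\hat\sigma$ violates at most a fraction $q\theta$ of the clauses.

Let $e_t$ be the expectation of $h_B(a)$ when the pairs $(v_r,a_r)$, $r\le t$, are independent copies of $(v,b)$. Then $E_{\lambda^{\otimes t^*}}\Phi=L^{-1}\sum_te_t$, where $t$ runs over $1,2,4,\dots,t^*$. The Cauchy–Schwarz and Jensen inequalities give

$$e_t=E_B\sum_ah_B(a)\prod_{r\le t}p_{v_r}(a_r)\le\Big(E_v\big[p_v(0)^2+p_v(1)^2\big]\Big)^{t/2}\le(1-\theta)^{t/2}.$$

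In particular, $e_t\le2/(\theta t)$ when $\theta>0$.

If the formula is far, then $\theta\ge\gamma/q\ge1/\Lambda$. Hence $\sum_te_t\le4\Lambda$.

If the formula is stable, every variable occurs in some clause, because $\sigma$ is unique. Thus $|V|\le q|\mathcal F|$ and $\mu(v)\le q/|\mathcal F|\le q^2/|V|$. By stability, $\hat\sigma$ and $\sigma$ differ on at most a fraction $q\theta/\gamma$ of $V$. Therefore

$$\Pr[b\ne\sigma(v)]\le\theta+q^3\theta/\gamma=\Lambda\theta.$$

Since $h_B\le1$ and $h_B(\sigma_B)=0$, we obtain $e_t\le\Lambda\theta t$. Use this bound when $\theta t\le1$, and the bound $2/(\theta t)$ otherwise. The two geometric sums give $\sum_te_t\le2\Lambda+4$.

In both cases $L^{-1}\sum_te_t\le6\Lambda/L\le\varepsilon/2$. □

The last two proofs use the following estimate. Fix a block, and let $\Psi(\omega,z)$ be a function with $z\in\Omega$ and $|\Psi|\le\bar d\sum_jk_j$. Then

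$$\sum_a\Big(E_\omega\Psi(\omega,\omega_a)-E_\omega E_z\Psi(\omega,z)\Big)^2\le\tfrac14, \tag{A.7}$$

where $z$ is an independent draw from $\Omega$. To see this, write the difference in parentheses as

$$\sum_{z\in\Omega}E_\omega\big[(\mathbf 1[\omega_a=z]-\Pr(z))\,\Psi(\omega,z)\big].$$

For fixed $z$, the functions $\mathbf 1[\omega_a=z]-\Pr(z)$ are orthogonal for different $a$ and have norm at most 1. By Bessel's inequality, each $z$ contributes a vector, indexed by $a$, of Euclidean norm at most $\bar d\sum_jk_j$. The triangle inequality and (6) give (A.7).

**Proof of Lemma 8.** The averages of $x^*$ and $y^*$ are $EX$ and $EY$, so (7) holds. For (8), take the answer in which each $\alpha_i$ is the restriction of $\sigma$. It always produces $a=\sigma_B$. Hence the left side of (8), evaluated at $x^*$ or at $y^*$, is one of the terms in the maximum on the right. Both orders are therefore feasible.

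Let $y$ be any feasible order. Let $T$ be the set of items $(B,\omega,j)$ with $\rho_jy_j(B,\omega)>x_j^*(B,\omega)$. For a nonnegative vector-valued function $z$ of $\omega$, put

$$F_B(z)=\ell_{B,T}(z)+E_\omega\sum_jk_j\big(\bar\rho_j-\mathbf 1[(B,\omega,j)\in T]\big)x^*_j(B,\omega).$$

By the definition of $g_j$,

$$F_B(z)\le E_\omega G\big(x^*(B,\omega),z(\omega)\big),$$

with equality when $z=y_B$. Applying this to the constant function $EU$ and to $U^{\sigma_B}$, for $U\in\{X,Y\}$, gives

$$F_B(EU)\le G(X,EU)\le Z_1,\qquad F_B(U^{\sigma_B})\le G(X,U)\le Z_1. \tag{A.8}$$

For $U=X$, the last step uses $G(X,X)=\sum_jk_j\bar\rho_jEX_j\le G(X,Y)$.

Define $h_B(a)=\max_{U\in\{X,Y\}}\big(F_B(U^a)-Z_1\big)^+$. By (A.8), $h_B(\sigma_B)=0$ and

$$h_B(a)\le\max_U\big|\ell_{B,T}(U^a)-\ell_{B,T}(EU)\big|.$$

For each of the two choices of $U$, apply (A.7) with $\Psi(\omega,z)=\sum_{j:(B,\omega,j)\in T}k_j\rho_jU_j(z)$. This gives $\sum_ah_B(a)^2\le1/2$. Lemma 7 now yields $\operatorname{Val}(h)\le\varepsilon$.

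The difference $F_B-\ell_{B,T}$ does not depend on its argument. Hence (8) implies, for every sample $S$,

$$E_{B\sim S}F_B(y_B)\le\max_U\max_\alpha E_{(B,a)\sim(S,\alpha)}F_B(U^a)\le Z_1+\max_\alpha E_{(B,a)\sim(S,\alpha)}h_B(a).$$

Averaging over $S$ gives

$$E_BE_\omega G\big(x^*(B,\omega),y(B,\omega)\big)\le Z_1+\operatorname{Val}(h)\le Z_1+\varepsilon.$$

Since $y$ was arbitrary, $R(x^*)\le Z_1+\varepsilon$. □

**Proof of Lemma 9.** For each block $B$ and label $a$, compute

$$G_B(a)=E_\omega G\big(x(B,\omega),Y(\omega_a)\big),\qquad \bar G_B=E_\omega E_zG\big(x(B,\omega),Y(z)\big).$$

Put $h_B(a)=(\bar G_B-G_B(a))^+$ and $v(x)=\operatorname{Val}(h)$. These quantities are computable in polynomial time from $x$ and the formula.

Since $0\le g_j\le\bar d$ on $[0,\bar d]^2$, (A.7) gives $\sum_ah_B(a)^2\le1/4$. If the formula is far, then $v(x)\le\varepsilon$ by Lemma 7.

If the formula is stable, answer every sample according to $\sigma$. This gives

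$$v(x)\ge E_Bh_B(\sigma_B)\ge E_B\bar G_B-E_BG_B(\sigma_B).$$

By (7), the vector $\bar x=E_BE_\omega x(B,\omega)$ lies in $K$. Convexity then gives $E_B\bar G_B\ge G(\bar x,Y)\ge Z_0$. Finally, $y^*$ is feasible by Lemma 8, so

$$E_BG_B(\sigma_B)=E_BE_\omega G\big(x(B,\omega),y^*(B,\omega)\big)\le R(x).$$

Hence $v(x)\ge Z_0-R(x)$. □

## References

[1] P. Kouvelis, G. Yu, Robust Discrete Optimization and Its Applications, Kluwer, 1997.

[2] G.L. Vairaktarakis, Robust multi-item newsboy models with a budget constraint, International Journal of Production Economics 66 (2000) 213–226.

[3] G. Perakis, G. Roels, Regret in the newsvendor model with partial information, Operations Research 56 (2008) 188–203.

[4] G. Perakis, G. Roels, Robust controls for network revenue management, Manufacturing & Service Operations Management 12 (2010) 56–76.

[5] J. Lin, T.S. Ng, Robust multi-market newsvendor models with interval demand data, European Journal of Operational Research 212 (2011) 361–373.

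[6] M. Poursoltani, E. Delage, Adjustable robust optimization reformulations of two-stage worst-case regret minimization problems, Operations Research 70 (2022) 2906–2930.

[7] I. Averbakh, V. Lebedev, On the complexity of minmax regret linear programming, European Journal of Operational Research 160 (2005) 227–231.

[8] A. Kasperski, P. Zieliński, An approximation algorithm for interval data minmax regret combinatorial optimization problems, Information Processing Letters 97 (2006) 177–180.

[9] E. Conde, A 2-approximation for minmax regret problems via a mid-point scenario optimal solution, Operations Research Letters 38 (2010) 326–327.

[10] A. Kasperski, P. Zieliński, Inapproximability of minmax regret optimization problems with interval costs, arXiv:2612.24935, 2026.

[11] O. Paradise, Smooth and strong PCPs, Proceedings of ITCS 2020, LIPIcs 151, 2:1–2:41; journal version in Computational Complexity 30 (2021).

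[12] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, Proceedings of STOC 2008.

[13] Z. Friggstad, K. Khodamoradi, M.R. Salavatipour, Exact algorithms and lower bounds for stable instances of Euclidean k-means, Proceedings of SODA 2019; arXiv:1807.05443.

[14] L.G. Valiant, V.V. Vazirani, NP is as easy as detecting unique solutions, Theoretical Computer Science 47 (1986) 85–93.

[15] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski, Random sampling and approximation of MAX-CSPs, Journal of Computer and System Sciences 67 (2003) 212–243.

[16] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, Proceedings of SODA 2012.

[17] M. Bellare, O. Goldreich, M. Sudan, Free bits, PCPs, and nonapproximability: towards tight results, SIAM Journal on Computing 27 (1998) 804–915.
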